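# Stability Margins of System Level Synthesis with Prescribed Poles: The Linear Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple pole approximation makes system level synthesis finite dimensional by prescribing the poles of the closed-loop input response. We ask how much of the robustness of the linear quadratic regulator survives this step. For the regulator objective, the resulting controller is stable whenever the design is feasible. Its margin against multiplicative input errors is governed by the group delay $\Lambda(z)$ of the all-pass filter with the selected poles. Consider stable plants with unit input weight and open-loop impulse response energy at most $\varepsilon\le1$. For every pole selection and every frequency with $\varepsilon\Lambda(z)\ge1$, the worst-case complementary sensitivity over these plants equals $\sqrt{\varepsilon\Lambda(z)}$ up to absolute constants. Hence no selection of $N\ge1/\varepsilon$ poles, fixed in advance, guarantees a margin of order better than $(\varepsilon N)^{-1/2}$, while the exact regulator keeps a margin above $0.41$. The worst-case plants have two inputs; for the margin of the Archimedes spiral selection, one input suffices. The proof extends the sharp growth order in Steklov's problem from polynomials to rational functions with arbitrary poles.

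## I. Introduction

Fisher, Hug and Dörfler [1], [2] combined system level synthesis (SLS) [3] with a simple pole approximation (SPA). The designer selects poles in the unit disk, and a convex program chooses their coefficients in the closed-loop responses. One motivation for SPA is the poor robustness of deadbeat control (DBC), which results when both responses have finite impulse response (FIR). The certificates in [1], however, concern only the nominal cost. They do not say what stability margin an SPA controller has, or how it depends on the selection.

The linear quadratic regulator (LQR) is the natural test of this question. Its exact solution has guaranteed margins [4], [5], so any loss is caused by the approximation. These margins are known to disappear under output feedback [6], and they have been studied under decentralization [7]. We are not aware of a corresponding result for designs with prescribed poles.

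This paper determines the guaranteed margin of every pole selection up to an absolute constant, over stable plants with open-loop energy at most $\varepsilon\le1$. If $\Lambda_{\max}$ is the peak group delay of the selection and $\varepsilon\Lambda_{\max}\ge1$, the margin is of order $(\varepsilon\Lambda_{\max})^{-1/2}$. Adding poles improves the cost but increases $\Lambda_{\max}$, and a single slow pole can make the guarantee arbitrarily small. We also show that the SPA controller for the LQR objective is itself stable, and we quantify how small the suboptimality must be before it implies a margin.

The analysis leads to Steklov's problem on the growth of orthogonal polynomials whose weight is bounded below. Here the lower bound on the weight comes from the input penalty. Rakhmanov [8], [9] showed that such polynomials can be unbounded, and Aptekarev, Denisov and Tulyakov [10] found the sharp order $\sqrt N$ for each fixed lower bound. This corresponds to placing all poles at the origin. Our main technical contribution, Lemma 1, gives the sharp order for arbitrary poles, with constants independent of the poles, the frequency and $\varepsilon$.

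Section II sets up the problem, and Section III reviews LQR margins and Steklov's problem. Section IV states the results and Section V works out an example. The proofs are in Section VI, and Section VII concludes.

## II. Preliminaries

Let $\mathbb D$ be the open unit disk and $m$ the normalized Lebesgue measure on $\partial\mathbb D$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $\mathcal H_2$ and $\mathcal H_\infty$ norms.

### A. Problem Setup

Consider the real plant with $n_u$ inputs
$$x(k+1)=Ax(k)+Bu(k)+v(k)$$
and stage cost $|Cx|^2+|u|^2$. Let $G(z)=C(zI-A)^{-1}B$.

A *pole selection* $\mathcal P$ is a list of $N\ge1$ points of $\mathbb D$, closed under conjugation. Repetitions are allowed. Let
$$\mathcal V=\Big\{\frac{q(z)}{\prod_{p\in\mathcal P}(z-p)}:\ \deg q<N\Big\}.$$
The design problem is
$$
\begin{aligned}
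\min\quad&\|C\Phi_x\|_2^2+\|\Phi_u\|_2^2\\
\text{s.t.}\quad&(zI-A)\Phi_x-B\Phi_u=I,\qquad \Phi_x,\Phi_u\in\tfrac1z\mathcal{RH}_\infty,\\
&\text{the entries of }\Phi_u\text{ lie in }\mathcal V,
\end{aligned}\tag{1}
$$
and the controller is $K=\Phi_u\Phi_x^{-1}$.

For distinct poles, (1) is the SPA design of [1] with the LQR output, $\lambda=0$, $T_{\rm desired}=0$, $\hat B=I$, and the $\mathcal H_2$ norm evaluated exactly. We call $\mathcal P=(0,\dots,0)$ the *FIR selection*. It differs from DBC because $\Phi_x$ may keep stable plant poles.

Problem (1) is feasible whenever $A$ is stable. If it is feasible, its solution is unique, so allowing complex coefficients does not change it. The problem separates by columns. Thus $(\Phi_xx_0,\Phi_ux_0)$ is the cheapest admissible response to every initial state $x_0$, and the same solution is optimal for every disturbance matrix $\hat B$. We write the cost of this response as $x_0^*X_{\mathcal P}x_0$.

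### B. Margins and Group Delay

Let $U=\Phi_uB$. Then $I+U$ is the sensitivity at the plant input, and $-U$ is the complementary sensitivity.

Suppose that the actuators deliver $(I+\Delta)u$ in place of $u$. By the small gain theorem [11], the loop remains stable for all $\Delta\in\mathcal{RH}_\infty$ with $\|\Delta\|_\infty<1/\|U\|_\infty$, and this radius cannot be increased. We call it the *margin*. A constant $\Delta$ creates a closed-loop pole at $z_0\in\partial\mathbb D$ exactly when $\det(I-U(z_0)\Delta)=0$.

Let $\mathcal G_\varepsilon$ be the set of plants, of any dimensions, with $A$ stable and
$$\int G^*G\,dm\preceq\varepsilon I.$$
This says that a unit input impulse costs at most $\varepsilon$ in open loop. The *guaranteed margin* of a selection is
$$\mu(\mathcal P,\varepsilon)=\inf_{\mathcal G_\varepsilon}\ 1/\|U\|_\infty .$$

The *group delay* of $\mathcal P$ is
$$\Lambda(z)=\sum_{p\in\mathcal P}\frac{1-|p|^2}{|z-p|^2},\qquad z\in\partial\mathbb D,$$
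with extreme values $\Lambda_{\min}$ and $\Lambda_{\max}$. Its mean is $N$, so $\Lambda_{\max}\ge N$. For the FIR selection, $\Lambda\equiv N$.

### C. A Scalar Extremal Problem

If $A$ is stable and $a\in\mathbb C^{n_u}$, then $u=Ua$ minimizes
$$\|u\|_2^2+\|G(a+u)\|_2^2\quad\text{over }u\in\mathcal V^{n_u}.\tag{2}$$

To study the scalar version of (2), put $\zeta=1/z$ and
$$d(\zeta)=\prod_{p\in\mathcal P}(1-p\zeta),\qquad b(\zeta)=\prod_{p\in\mathcal P}\frac{\zeta-\bar p}{1-p\zeta},\qquad \mathcal W=\{q/d:\deg q\le N\}.$$
Then $\mathcal V=\{g\in\mathcal W:g(0)=0\}=\zeta\,(H^2\ominus bH^2)$, where $H^2$ is the Hardy space of the disk. The reproducing kernel of $\mathcal V$ is [12]
$$k(\zeta,t)=\zeta\bar t\,\frac{1-b(\zeta)\overline{b(t)}}{1-\zeta\bar t},$$
and $k(t,t)=|b'(t)|=\Lambda(1/t)$ on the circle. In particular, in the variable $z$,
$$|u(z)|^2\le\Lambda(z)\|u\|_2^2\qquad(u\in\mathcal V^{n_u},\ z\in\partial\mathbb D).\tag{3}$$

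For a finite positive measure $\nu$ on $\partial\mathbb D$, let $S_\nu(\zeta)$ minimize
$$\|S-1\|_2^2+\int|S|^2d\nu\quad\text{over }S\in1+\mathcal V.\tag{4}$$
For a stable single-input plant and $d\nu=|G|^2dm$, this is the sensitivity $1+U$. For a single atom $\nu=\varepsilon\delta_t$, the normal equations give
$$S_\nu(\zeta)=1-\frac{\varepsilon\,k(\zeta,t)}{1+\varepsilon\,k(t,t)}.\tag{5}$$

## III. Review of LQR Margins and Steklov's Problem

### A. The Exact Regulator

Suppose that the Riccati equation has a stabilizing solution $X$, and let $U_\star$ be the function $U$ of the exact regulator. The return difference identity [4], [5] reads
$$(I+U_\star)^*(I+G^*G)(I+U_\star)=I+B^\top XB\quad\text{on }\partial\mathbb D.$$
It follows that
$$\|I+U_\star\|_\infty\le\sqrt{1+\|B^\top XB\|}.\tag{6}$$
On $\mathcal G_\varepsilon$ we have $B^\top XB\preceq\varepsilon I$. For $\varepsilon\le1$, the exact regulator therefore has margin at least $1/(1+\sqrt2)>0.41$.

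### B. Steklov's Problem

For the FIR selection, $S_\nu$ is the reversed monic orthogonal polynomial of degree $N$ for the measure $m+\nu$. Steklov's problem asks how large this polynomial can be. By [10, Theorem 0.3 and (0.19)], for each fixed $\varepsilon>0$ there is $C(\varepsilon)>0$ such that
$$\sup_{\nu(\partial\mathbb D)\le\varepsilon}\|S_\nu\|_\infty\ge C(\varepsilon)\sqrt N .$$
The upper bound $1+\sqrt{\varepsilon N}$ appears in the proof of [10, Lemma 0.2].

SPA requires two further things. First, the poles are arbitrary and may lie at many different distances from the circle. Second, the dependence on $\varepsilon$ matters. When a fixed continuous-time plant and selection are sampled ever faster, $\varepsilon$ shrinks in proportion to the sampling period while $\Lambda_{\max}$ grows like its inverse.

## IV. Main Results

### A. Stability of the Controller

The control problem in [1] asks for $K\in\mathcal{RH}_\infty$, but the convex program does not impose this. For the LQR objective it holds automatically.

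**Theorem 1 (Controller Stability).** *For any plant, stable or not, and any selection for which (1) is feasible, $K=\Phi_u\Phi_x^{-1}$ is stable and has order at most $n_uN$.*

The objective matters here. Take $A=0$, $B=1$ and $\mathcal P=(0)$, and let $T_{\rm desired}$ be the closed loop with $\Phi_u=-3/z$. The optimal model matching controller is then $-3z/(z-3)$, which is unstable.

### B. Margin Bounds

**Theorem 2 (General Margin Bound).** *There is an absolute constant $c>0$ such that the following hold for every selection $\mathcal P$.*

*(a) For every $\varepsilon>0$, every plant in $\mathcal G_\varepsilon$ and every $z\in\partial\mathbb D$,*
$$\|U(z)\|\le\tfrac12\sqrt{\varepsilon\Lambda(z)}.$$

*(b) Let $z_0\in\partial\mathbb D$ and $\varepsilon\le1\le\varepsilon\Lambda(z_0)$. Then some two-input plant in $\mathcal G_\varepsilon$ has*
$$\|U(z_0)\|\ge c\sqrt{\varepsilon\Lambda(z_0)},$$
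*and a constant real $\Delta$ with $\|\Delta\|\le1/\big(c\sqrt{\varepsilon\Lambda(z_0)}\big)$ gives its closed loop a pole at $z_0$. The plant can be chosen either with at most $2N+2$ states or with all its poles at the origin.*

*(c) If in addition $z_0=1$ and $\Lambda_{\max}\le\ell\Lambda_{\min}$, then the bounds in (b) hold with $c\ell^{-3}$ in place of $c$ for a single-input plant with all its poles at the origin.*

*In particular, if $\varepsilon\le1\le\varepsilon\Lambda_{\max}$, then*
$$\frac{2}{\sqrt{\varepsilon\Lambda_{\max}}}\ \le\ \mu(\mathcal P,\varepsilon)\ \le\ \frac{1}{c\sqrt{\varepsilon\Lambda_{\max}}}.\tag{7}$$

The frequencies excluded from (b) are harmless, since (a) gives $\|U(z)\|<1/2$ there. Section V shows that the constant $1/2$ is best possible, and that (b) fails for some selections if only one input is allowed. The value of $c$ given by our proof is small, and we have not optimized it.

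Since $\Lambda_{\max}\ge N$, the FIR selection has the best guaranteed margin up to a constant factor. SPA can nevertheless be far more robust than DBC. For a controllable single-input plant of order $N$, DBC of length $N$ without a slack variable forces $1+U=\det(zI-A)/z^N$. As the plant poles approach $1$, $|U(-1)|$ approaches $2^N-1$, whatever $C$ is. In the worst case, the advantage of SPA thus comes from leaving the plant poles in $\Phi_x$, and spreading the other poles over the disk does not improve its order.

The Archimedes spiral selection of [2] consists of the $N=2n-2$ poles
$$p_{\pm j}=\sqrt{j/n}\;e^{\pm2i\sqrt{\pi j}},\qquad 1\le j<n.$$

**Corollary 1 (Spiral Margin Bound).** *There are absolute constants $c_1,c_2>0$ such that, for the spiral and FIR selections and $12/N\le\varepsilon\le1$,*
$$\frac{c_1}{\sqrt{\varepsilon N}}\le\mu(\mathcal P,\varepsilon)\le\frac{c_2}{\sqrt{\varepsilon N}}.$$
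*Moreover, for some single-input plant in $\mathcal G_\varepsilon$, stability is lost under a real gain error of relative size at most $c_2/\sqrt{\varepsilon N}$.*

### C. Suboptimality and Margins

The next result converts a bound on the excess cost into a margin.

**Theorem 3 (Margin from Suboptimality).**

*(a) Suppose that (1) is feasible and that the Riccati equation has a stabilizing solution $X$. The plant need not be stable. With $\delta=\|B^\top(X_{\mathcal P}-X)B\|$,*
$$\|U\|_\infty\le(1+\log\Lambda_{\max})\sqrt{1+\|B^\top XB\|}+\sqrt{\delta\Lambda_{\max}}.$$

*(b) For every selection and $\varepsilon\le1\le\varepsilon\Lambda_{\max}$, some stable two-input plant satisfies*
$$I\preceq B^\top XB\preceq B^\top X_{\mathcal P}B\preceq(1+2\varepsilon)I,\qquad \|U\|_\infty\ge c\sqrt{\varepsilon\Lambda_{\max}}.$$

In (b), the relative suboptimality in the sense of [1], for $\hat B=B$, is at most $\varepsilon$. So no fixed relative suboptimality implies a margin uniformly over selections. By (a), the bound (6) is recovered up to a logarithm once $\delta\le1/\Lambda_{\max}$.

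## V. Example

Let $\mathcal P=(p)$ with $0<p<1$, so that $\Lambda_{\max}=\Lambda(1)=(1+p)/(1-p)$. For $\varepsilon\le1\le\varepsilon\Lambda_{\max}$, choose $\theta$ with $\varepsilon\Lambda(e^{i\theta})=1$. Consider the oscillator
$$A=r\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad B=I,\qquad C=\sqrt{\varepsilon(1-r^2)}\,I,$$
which lies in $\mathcal G_\varepsilon$ for $0<r<1$.

As $r\to1$, its design reduces to (4) with one atom of mass $\varepsilon$ at $t=e^{-i\theta}$ (see the proof of Lemma 3). Since $\mathcal V$ has dimension one, $|k(1,t)|^2=\Lambda(1)\Lambda(t)$. Equation (5) and Theorem 2(a) give
$$\|U\|_\infty\to\tfrac12\sqrt{\varepsilon\Lambda_{\max}}.$$
For $p=0.999$ and $\varepsilon=1$, the limit exceeds $22.3$. For $r$ near $1$, a constant actuator error of $4.5\%$ then destabilizes the SPA loop, while the exact regulator tolerates every error up to $41\%$.

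Additional fixed poles do not remove this effect. Let $\mathcal P$ consist of $p$ and a selection with peak group delay $\Lambda_0$. Put $R=\Lambda_0+1/\varepsilon$, and suppose that $\Lambda_p:=(1+p)/(1-p)\ge R$. Place the atom at a point $t$ where the pole $p$ contributes $R$ to the group delay. Splitting off the term of $p$ in the kernel gives $|k(1,t)|\ge\sqrt{R\Lambda_p}-\Lambda_0$. By (5),
$$|S_\nu(1)-1|\ge\tfrac12\Big(\sqrt{\Lambda_p/R}-1\Big),$$
which is unbounded as $p\to1$.

The second input is needed in this example. For $\mathcal P=(p)$ and a single-input plant in $\mathcal G_\varepsilon$, the sensitivity is $S=(1-q\zeta)/(1-p\zeta)$ with
$$q=\frac{\int\operatorname{Re}\zeta\,d\sigma}{\int d\sigma},\qquad d\sigma=\frac{1+|G|^2}{|1-p\zeta|^2}\,dm.$$
We have $|1-p\zeta|^2\ge2p(1-\operatorname{Re}\zeta)$ and $\int d\sigma\ge1/(1-p^2)$. Hence $0\le S(1)\le(1+\varepsilon)(1+p)/(2p)$, which stays bounded as $p\to1$.

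## VI. Proofs

Theorem 2(b) and (c) rest on the following solution of Steklov's problem for prescribed poles. In Lemmas 1 and 2, $\mathcal P$ need not be closed under conjugation unless this is stated. A measure is *symmetric* if it is invariant under conjugation.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. If $\eta\in\partial\mathbb D$ and $\varepsilon\le1\le\varepsilon|b'(\eta)|$, then some positive measure $\nu$ with at most $N+1$ atoms and mass at most $\varepsilon$ satisfies*
$$|S_\nu(\eta)-1|\ge c_0\sqrt{\varepsilon|b'(\eta)|}.$$
*If $\mathcal P$ is closed under conjugation, $\eta=1$ and $\Lambda_{\max}\le\ell\Lambda_{\min}$, then a finitely supported symmetric measure of mass at most $\varepsilon$ satisfies this bound with $c_0\ell^{-3}$ in place of $c_0$.*

We use four standard facts. For a nonconstant finite Blaschke product $\Theta$ and $|\alpha|=1$, the Clark measure is
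$$\tau_\alpha=\sum_{\Theta(t)=\alpha}\frac{\delta_t}{|\Theta'(t)|}.$$
It has $\deg\Theta$ atoms, all on $\partial\mathbb D$. Facts 1–3 are in [13], [14]. Fact 4 is the Carathéodory–Toeplitz theorem [15].

*Fact 1.* For $\zeta\in\mathbb D$,
$$\int\frac{d\tau_\alpha(t)}{|t-\zeta|^2}=\frac{1-|\Theta(\zeta)|^2}{(1-|\zeta|^2)\,|\alpha-\Theta(\zeta)|^2}.$$

*Fact 2.* The inner products of $L^2(m)$ and $L^2(\tau_\alpha)$ agree on $H^2\ominus\Theta H^2$.

*Fact 3.* For Borel $\phi\ge0$, $\iint\phi\,d\tau_\alpha\,dm(\alpha)=\int\phi\,dm$.

*Fact 4.* A positive semidefinite Toeplitz matrix of size $N+1$ is the moment matrix of a positive measure supported on at most $N+1$ points of $\partial\mathbb D$.

The next lemma constructs the measure. It places masses on the atoms of a Clark measure, and then subtracts at $\zeta=1$ the largest mass that keeps the quadratic form nonnegative on $\mathcal W$. Placing masses at points with mutually orthogonal kernels goes back to Rakhmanov [8], and fractional power weights are used in [10].

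**Lemma 2.** *Let $0<\varepsilon\le1/2$, and suppose that $H:=\sqrt{\varepsilon|b'(1)|}\ge4$. Put*
$$w=1-\varepsilon,\qquad\Theta(\zeta)=b(\zeta)\frac{\zeta-w}{1-w\zeta},\qquad\varphi(s)=\min\{(\varepsilon/s)^{2/3},(\varepsilon/s)^2\},$$
*and $\phi(t)=\varphi(|1-t|)$. Suppose that $\alpha\in\partial\mathbb D$ and $M\ge1$ satisfy*
$$|\alpha-\Theta(1)|\ge\sqrt2,\qquad\int\phi\,d\tau_\alpha\le M\varepsilon.\tag{8}$$
*Then some positive measure $\nu$ with at most $N+1$ atoms and mass at most $\varepsilon$ has $|S_\nu(1)|\ge10^{-5}M^{-3}H$. If $\mathcal P$ is closed under conjugation and $\alpha=-1$, symmetrizing $\nu$ does not change $S_\nu$.*

*Proof of Lemma 2.* Replace $\Theta$ by $\bar\alpha\Theta$. Then $\tau=\tau_\alpha$ is supported on the $N+1$ points of $Z=\{\Theta=1\}$, and $\sqrt2\le|1-\Theta(1)|\le2$. Write $\langle f,g\rangle=\int f\bar g\,d\tau$, with norm $\|\cdot\|_\tau$. Restriction to $Z$ identifies $\mathcal W$ with $L^2(\tau)$.

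*Step 1: two evaluation functionals.* On $Z$, define
$$h(t)=\frac1{1-w\bar t},\qquad e(t)=\frac1{1-\bar t}-\frac1{1-w\bar t}.$$
Let $g=q/d\in\mathcal W$. Then $g/(1-\Theta)$ equals $q(\zeta)(1-w\zeta)$ divided by a polynomial of degree $N+1$ with zero set $Z$. It is therefore proper and vanishes at $1/w$. Its residue at $t\in Z$ is $-t\,g(t)/|\Theta'(t)|$. Hence
$$\frac{g(\zeta)}{1-\Theta(\zeta)}=\int g(t)\Big(\frac t{t-\zeta}-\frac t{t-1/w}\Big)d\tau(t).$$
Setting $\zeta=0$ and $\zeta=1$ gives
$$g(0)=(1-\Theta(0))\langle g,h\rangle,\qquad g(1)=-(1-\Theta(1))\langle g,e\rangle.\tag{9}$$
In particular, $\mathcal V$ is the orthogonal complement of $h$ in $L^2(\tau)$.

Fact 1, at $\zeta=w$ and in the limit $\zeta\to1$, gives
$$\|h\|_\tau^2=\frac1{\varepsilon(1+w)},\qquad\Big\|\frac1{1-\bar t}\Big\|_\tau^2=\frac{|\Theta'(1)|}{|1-\Theta(1)|^2}.$$
Here $\varepsilon|\Theta'(1)|=H^2+1+w$. Since $H\ge4$, the second norm lies between $\frac12H/\sqrt\varepsilon$ and $\frac34H/\sqrt\varepsilon$, while $\|h\|_\tau\le\frac14H/\sqrt\varepsilon$. Thus
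$$H^2/16\le\varepsilon\|e\|_\tau^2\le H^2.\tag{10}$$

*Step 2: the measure.* Let
$$\kappa=\frac1{8M},\qquad\omega=\min\{\kappa\phi,H\},\qquad\rho=\frac1{1+\omega},\qquad\Gamma=\int\frac{|e|^2}{\omega}\,d\tau.$$
By (8),
$$\int\omega\,d\tau\le\varepsilon/8.\tag{11}$$
Define the signed measure
$$\tilde\nu=\omega\tau-\frac{\delta_1}{\Gamma\,|1-\Theta(1)|^2}.$$
By (9) and the Cauchy–Schwarz inequality, every $g\in\mathcal W$ satisfies
$$\int|g|^2d\tilde\nu=\int\omega|g|^2d\tau-\frac{|\langle g,e\rangle|^2}{\Gamma}\ge0.$$

Apply Fact 4 to the moments of $\tilde\nu/|d|^2$, and multiply the resulting measure by $|d|^2$. This gives a positive measure $\nu$ with at most $N+1$ atoms such that
$$\int f\bar g\,d\nu=\int f\bar g\,d\tilde\nu\qquad(f,g\in\mathcal W).\tag{12}$$
Taking $f=g=1$ shows that its mass is at most $\varepsilon/8$. If $\mathcal P$ is closed under conjugation and $\alpha=-1$, then $\tilde\nu$ and $|d|^2$ are symmetric, so the symmetrization of $\nu$ also satisfies (12).

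*Step 3: the minimizer.* Let $S=S_\nu$ and $\gamma=\langle S,e\rangle/\Gamma$. By (9),
$$|S(1)|\ge\sqrt2\,|\gamma|\,\Gamma.\tag{13}$$
Since $\mathcal V\subset\zeta(H^2\ominus\Theta H^2)$, Fact 2 and (12) turn the normal equations of (4) into
$$\langle(1+\omega)S-1-\gamma e,\ g\rangle=0\qquad(g\in\mathcal V).$$
Hence $S=\rho(1+\gamma e+ah)$ on $Z$ for some $a\in\mathbb C$. Put
$$P=\langle\rho,e\rangle,\quad Q=\varepsilon\langle\rho h,e\rangle,\quad Y=\varepsilon\langle\rho h,h\rangle,\quad\beta=\langle1-\rho,h\rangle,$$
$$D=\Gamma-\langle\rho e,e\rangle=\int\frac{|e|^2}{\omega(1+\omega)}\,d\tau.$$
The conditions $\langle S-1,h\rangle=0$ and $\langle S,e\rangle=\gamma\Gamma$ become
$$\gamma\bar Q+aY=\varepsilon\beta,\qquad\gamma D=P+aQ/\varepsilon.$$
Eliminating $a$ gives
$$\gamma=\frac{P+\beta Q/Y}{D+|Q|^2/(\varepsilon Y)}.\tag{14}$$

*Step 4: a lower bound for $|\gamma|D$.* We have $|h|\le1/\varepsilon$ and $0\le1-\rho\le\omega$. By (11),
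$$|\beta|\le\frac18,\qquad Y\ge\frac1{1+w}-\frac18\ge\frac38.$$
Direct calculation on the unit circle gives
$$\operatorname{Re}e=-\tfrac12(1-w^2)|h|^2,\qquad\varepsilon h\bar e=\bar e+w\varepsilon|h|^2.$$
Integrating against $\rho\,d\tau$ yields $\operatorname{Re}P=-\frac{1+w}2Y$ and $Q=P+wY$. So $P$ and $Q$ have the same imaginary part, and $\operatorname{Re}Q=-\frac{1-w}2Y$. Since $w\ge1/2$,
$$|Q|\le|P|,\qquad|P|\ge9/32.$$
The numerator of (14) therefore has modulus at least $\frac23|P|\ge\frac3{16}$.

By the Cauchy–Schwarz inequality and (11),
$$|P|^2\le D\int\frac\omega{1+\omega}\,d\tau\le\frac{\varepsilon D}8.$$
So the denominator of (14) is at most $\frac43D$, and
$$|\gamma|\ge\frac9{64D}.\tag{15}$$

*Step 5: bounds for $D$ and $\Gamma$.* Let $s=|1-t|$. Then $|e|=\varepsilon/(s|t-w|)$ and $|t-w|\ge\max\{\varepsilon,s/2\}$. Thus $\varepsilon|e|\le\phi^{3/2}$ for $s\le\varepsilon$, and $\varepsilon|e|\le2\phi$ for $s\ge\varepsilon$. In both cases,
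$$\varepsilon^2|e|^2\le4\phi^2(1+\phi).$$
Where $\omega=\kappa\phi$, we have $\omega(1+\omega)\ge\kappa^2\phi(1+\phi)$, so the integrand of $D$ is at most $4\phi/(\kappa\varepsilon)^2$. Where $\omega=H$, it is at most $|e|^2/H^2$. By (8) and (10),
$$\varepsilon D\le256M^3+1,\qquad\Gamma\ge\frac{\|e\|_\tau^2}H\ge\frac H{16\varepsilon}.$$
Combining these with (13) and (15) gives
$$|S(1)|\ge\frac{9\sqrt2\,H}{1024\cdot257\,M^3}\ge10^{-5}M^{-3}H.\qquad∎$$

*Proof of Lemma 1.* After rotating the poles, we may assume that $\eta=1$. We use Lemma 2 with $\varepsilon'=\varepsilon/2$ in place of $\varepsilon$, so $H=\sqrt{\varepsilon'|b'(1)|}$. By (5), the symmetric measure $\varepsilon\delta_1$ gives $|S_\nu(1)-1|\ge1/2$. This settles the case $H<4$, so assume that $H\ge4$.

The function $\varphi$ is decreasing and $\int_0^\infty\varphi=4\varepsilon'$. Since $|1-e^{i\theta}|\ge2|\theta|/\pi$ for $|\theta|\le\pi$, we obtain $\int\phi\,dm\le2\varepsilon'$. The values of $\alpha$ with $|\alpha-\Theta(1)|\ge\sqrt2$ form half of the circle. By Fact 3, one of them satisfies (8) with $M=4$.

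For the symmetric statement, $\Theta(1)=1$, and we take $\alpha=-1$. On the circle,
$$\Lambda_{\min}\le|\Theta'|\le\Lambda_{\max}+2/\varepsilon'\le2\Lambda_{\max}.$$
The atoms of $\tau_{-1}$ are $e^{\pm i\theta_j}$, with $0<\theta_1<\theta_2<\dots\le\pi$. The argument of $\Theta$ increases by $(2j-1)\pi$ between $0$ and $\theta_j$, so $\theta_j\ge(2j-1)\pi/(2\Lambda_{\max})$. Hence $|1-e^{i\theta_j}|\ge j/\Lambda_{\max}$, and
$$\int\phi\,d\tau_{-1}\le\frac2{\Lambda_{\min}}\sum_{j\ge1}\varphi(j/\Lambda_{\max})\le2\ell\int_0^\infty\varphi=8\ell\varepsilon'.$$
Thus (8) holds with $M=8\ell$.

In either case, let $\Sigma$ be the larger value of $|S_\nu(1)-1|$ for the measure of Lemma 2 and for $\varepsilon\delta_1$. Since $\Sigma\ge1/2$,
$$3\Sigma\ge\Sigma+1\ge10^{-5}M^{-3}H.\qquad∎$$

The last lemma turns measures into real plants.

**Lemma 3.** *Let $\nu$ be a positive measure supported on $j$ points, with mass at most $\varepsilon$. Let $z_0\in\partial\mathbb D$ and $0<\Sigma<|S_\nu(1/z_0)-1|$. Then there are a two-input plant in $\mathcal G_\varepsilon$ and a constant real $\Delta$ such that*
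$$\|U(z_0)\|\ge\Sigma,\qquad\|\Delta\|\le1/\Sigma,\qquad\det(I-U(z_0)\Delta)=0.$$
*The plant can be chosen either with $2j$ states or with $A$ nilpotent. If $\nu$ is symmetric and $z_0=1$, a single-input plant with $A$ nilpotent suffices.*

*Proof of Lemma 3.* We approximate $\nu$ weakly by measures $|g|^2m$ of the same mass, where $g$ is a stable, strictly proper column with complex coefficients. There are two ways to do this.

- Give $g$ one entry $\sqrt{\nu(\{t\})(1-r^2)}\,\zeta/(1-r\bar t\zeta)$ for each atom $t$, and let $r\to1$.
- Write the Fejér means of $\nu$ as $|g|^2$, with $g$ a polynomial in $\zeta$ vanishing at $0$, by the Fejér–Riesz theorem. If $\nu$ is symmetric, $g$ can be taken real.

In an orthonormal basis of $\mathcal V$, the normal equations of (4) have a matrix bounded below by $I$, and their coefficients depend continuously on the measure. We may therefore fix $g$ so that $\chi=S_{|g|^2m}(1/z_0)-1$ satisfies $|\chi|\ge\Sigma$.

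In the symmetric case with $z_0=1$, take $G=g$. Then $U(1)=\chi$ is real, and $\Delta=1/\chi$ has the required properties.

In general, write $g=g_1+ig_2$, where $g_1$ and $g_2$ have real coefficients, and set
$$G=\begin{bmatrix}g_1&-g_2\\g_2&g_1\end{bmatrix},\qquad a=\frac1{\sqrt2}\begin{bmatrix}1\\-i\end{bmatrix}.$$
This is the system $g$ with its signals split into real and imaginary parts, so it has twice as many states. In the orthonormal basis $(a,\bar a)$,
$$G^*G=\operatorname{diag}\big(|g_1+ig_2|^2,\ |g_1-ig_2|^2\big).$$
Both entries have integral $\nu(\partial\mathbb D)$, so the plant lies in $\mathcal G_\varepsilon$. Problem (2) decouples in this basis and gives $U(z_0)a=\chi a$.

Finally, write $1/\chi=s_1+is_2$ and let $\Delta=\left[\begin{smallmatrix}s_1&-s_2\\s_2&s_1\end{smallmatrix}\right]$. Then $\Delta a=a/\chi$ and $\|\Delta\|=1/|\chi|$. ∎

The proof of Theorem 1 adapts the classical argument that locates the zeros of orthogonal polynomials [15]. Shift invariance of a basis is also used to prove closed-loop stability in parameterized predictive control [16].

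*Proof of Theorem 1.* Let $\mathcal T$ be the space of complex square summable sequences $(x(k),u(k))_{k\ge0}$ with $x(k+1)=Ax(k)+Bu(k)$ and $\sum_ku(k)z^{-k-1}\in\mathcal V^{n_u}$. With $L$ the left shift, the last condition says that $\prod_p(L-p)u=0$. So $\mathcal T$ is invariant under $L$.

Equip $\mathcal T$ with the seminorm whose square is $\sum_k(|Cx(k)|^2+|u(k)|^2)$. On the subspace $\mathcal T_0=\{x(0)=0\}$ this is a norm, and $\dim\mathcal T_0\le n_uN$.

Let $Ex_0\in\mathcal T$ be the optimal trajectory from $x_0$. It is orthogonal to $\mathcal T_0$. For a trajectory $\pi$ with initial state $x_0$, put $\Pi\pi=\pi-Ex_0\in\mathcal T_0$. Then $\|\Pi\pi\|\le\|\pi\|$.

Consider the following controller with internal state $\xi_k\in\mathcal T_0$. At time $k$ it forms $\pi_k=Ex(k)+\xi_k$, applies the first input of $\pi_k$, and updates $\xi_{k+1}=\Pi L\pi_k$. The trajectory $L\pi_k$ starts at $Ax(k)+Bu(k)$, so in closed loop
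$$\pi_{k+1}=L\pi_k+Ev(k).$$
The closed-loop responses are therefore $\Phi_x$ and $\Phi_u$. Hence this controller realizes $K$, with state operator $\Pi L|_{\mathcal T_0}$.

Suppose that $\Pi L\xi=s\xi$ with $|s|\ge1$ and $\xi=(x,u)\in\mathcal T_0$. Then
$$\|\xi\|^2\le\|\Pi L\xi\|^2\le\|L\xi\|^2=\|\xi\|^2-|u(0)|^2.$$
So $u(0)=0$, which gives $x(1)=0$ and $L\xi\in\mathcal T_0$. It follows that $L\xi=s\xi$. Since the first term of $\xi$ is zero, $\xi=0$. ∎

*Proof of Theorem 2.* For (a), let $|a|=1$ and $u=Ua$. Stationarity of (2) under scaling of $u$ gives
$$\|u\|_2^2=-\operatorname{Re}\int(Gu)^*Ga\,dm-\|Gu\|_2^2\le\sqrt\varepsilon\,\|Gu\|_2-\|Gu\|_2^2\le\varepsilon/4.$$
Now apply (3).

Parts (b) and (c) follow from Lemma 1 with $\eta=1/z_0$ and Lemma 3, with $c=c_0/2$. Choosing $z_0$ to maximize $\Lambda$ gives (7). ∎

*Proof of Corollary 1.* By (7) and Theorem 2(c), it suffices to show that $N/12\le\Lambda\le C_0N$ for an absolute constant $C_0$. This is clear for the FIR selection, so consider the spiral.

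At least $N/2$ poles have $|p|^2\le1/2$. Each contributes at least $(1-|p|)/(1+|p|)>1/6$ to $\Lambda$. This proves the lower bound.

Next, the points $p_1,\dots,p_{n-1}$ are at least $1/(2\sqrt n)$ apart. Indeed, let $j<l$ and $\vartheta=2\sqrt\pi(\sqrt l-\sqrt j)$. If $\vartheta\ge\pi$, the radii differ by at least $\sqrt\pi/(2\sqrt n)$. Otherwise,
$$\sqrt n\,|p_l-p_j|\ge\frac2\pi\sqrt j\,\vartheta\ge\frac4{\sqrt\pi}(\sqrt2-1)>\frac12.$$

The open disks of radius $r_0=1/(4\sqrt n)$ about these points are thus disjoint. Fix $z\in\partial\mathbb D$. The pole $p_j$ contributes at most $2/|z-p_j|$ to $\Lambda(z)$. At most one of the disks contains $z$, and its center contributes at most $4n$, since $1-|p_j|\ge1/(2n)$. On each other disk, $|z-\xi|\le2|z-p_j|$. The remaining contributions therefore sum to at most
$$\frac4{\pi r_0^2}\int_{|\xi-z|\le3}\frac{d\,\mathrm{area}(\xi)}{|z-\xi|}=384n.$$
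The conjugate poles obey the same bound, and $n\le N$. ∎

*Proof of Theorem 3.* For (a), let $|a|=1$. The exact optimal trajectory from $Ba$ is orthogonal, in the cost inner product, to every square summable trajectory from $0$. Hence
$$\|(U-U_\star)a\|_2^2\le a^*B^\top(X_{\mathcal P}-X)Ba\le\delta.$$

Let $\Pi_{\mathcal V}$ be the orthogonal projection of $L^2(m)$ onto $\mathcal V$, applied entrywise. It annihilates constants, so
$$Ua=\Pi_{\mathcal V}(I+U_\star)a+\Pi_{\mathcal V}(U-U_\star)a.$$
By (3), the second term is at most $\sqrt{\delta\Lambda_{\max}}$ on the circle. For the first term, $|k(\zeta,t)|\le\min\{\Lambda_{\max},2/|\zeta-t|\}$ gives
$$\int|k(\zeta,t)|\,dm(t)\le\frac1\pi\int_0^\pi\min\{\Lambda_{\max},\pi/\theta\}\,d\theta=1+\log\Lambda_{\max}.$$
Together with (6), this proves (a).

For (b), take the plant $G$ of Theorem 2(b) at a maximizer of $\Lambda$. Replace it by the plant whose output stacks $\sqrt2\,G$ and $z^{-1}I$. For strictly proper $u$ we have $\|a+u\|_2^2=|a|^2+\|u\|_2^2$, so the cost (2) becomes
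$$|a|^2+2\big(\|u\|_2^2+\|G(a+u)\|_2^2\big).$$
The minimizer, and hence $U$, is unchanged. This cost is at least $|a|^2$ for every $u$, and at most $(1+2\varepsilon)|a|^2$ at $u=0$. ∎

## VII. Conclusion

For the LQR objective, SLS with prescribed poles returns a stable controller whenever it is feasible, but it does not inherit the margins of the exact regulator. Over stable plants with open-loop energy at most $\varepsilon$, where $\varepsilon\le1\le\varepsilon\Lambda_{\max}$, its guaranteed margin has exact order $(\varepsilon\Lambda_{\max})^{-1/2}$. The peak group delay can be computed from the selection before any design is carried out, and it complements the geometric accuracy measure of [1], [2].

The worst-case results concern selections fixed before the plant is known. We have not determined the margins of selections adapted to the plant, the exact single-input order for irregular selections, or the effect of locality constraints and of an $\mathcal H_\infty$ term in the objective.
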